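# How Many Training Runs Does a Variance Decomposition Need? Comparing Nested Designs with Many Sources of Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong et al. (2021) split the variance of a model's prediction on one instance into a pretraining part and a finetuning part. They extend their unbiased estimator to $L$ nested sources of randomness, where it needs at least $2^L$ training runs. How far can this cost be reduced? We ask for root mean squared error $\varepsilon/L$ per component, for small $\varepsilon$, in the worst case over training procedures with bounded outcomes. We prove that every method needs $\Omega(L^2/\varepsilon^2)$ runs, even if it forks runs adaptively, and we give an unbiased estimator on a fixed design that uses $O(L^2\log^2 L/\varepsilon^2)$. Our estimator is not quadratic in the outcomes, and it cannot be. For quadratic estimators on fixed designs, which include that of Zhong et al. and those of classical analysis of variance, the optimal cost is $\Theta(L^{7/3}/\varepsilon^2)$.

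## 1 Introduction

Two models trained by the same recipe can have nearly equal accuracy and still disagree on many instances. Zhong et al. (2021) trace this disagreement to its sources by finetuning each of several pretrained models several times, and find that finetuning contributes more variance than pretraining. A natural next step is to cut training into $L$ segments, each with its own data order and dropout noise, and ask which segments decide the prediction.

Theorem 2 and Appendix H.3 of Zhong et al. give unbiased estimates of all $L$ variance components. However, they require a tree of runs that branches at every node, and such a tree has at least $2^L$ leaves. We determine the number of runs that are really needed, up to a factor of $\log^2 L$.

Earlier work offers several cheaper tools. Staggered and sparse nested designs avoid full branching (Bainbridge, 1965; Bailey et al., 2021). For the variance of a single conditional expectation, Sun et al. (2011) tune the number of inner samples, and Owen (2013) and Goda (2017) use products of paired runs. Adaptive lower bounds are known for two-level problems, in which one samples a coin or scenario and then queries it repeatedly (Lee and Valiant, 2021; see also arXiv:2612.50848). With many levels there is a new difficulty, since one run lies below many forks and is informative about many components. To our knowledge, the optimal dependence on $L$ was not known, either in general or for quadratic estimators.

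Table 1 summarizes our results. Section 4 proves a lower bound for all methods. It treats the tree of runs as an electrical network, in which each run supplies one unit of conductance and every informative edge uses some of it up. Section 5 uses the same conservation law to show that $7/3$ is the exact exponent for quadratic estimators on fixed designs. Section 6 gives an estimator that beats this exponent and nearly meets the general lower bound.

| Method | Runs | Where |
|---|---|---|
| Full branching (Zhong et al., 2021) | at least $2^L$ | |
| Products of paired runs | $O(L^3/\varepsilon^2)$ | Section 3 |
| The same, with tuned inner sample size | $O(L^{5/2}/\varepsilon^2)$ | Section 3 |
| Best quadratic estimator on the best fixed design | $\Theta(L^{7/3}/\varepsilon^2)$ | Theorem 2 |
| Our unbiased estimator on a fixed design | $O(L^2\log^2L/\varepsilon^2)$ | Theorem 3 |
| Any estimator on any adaptive design | $\Omega(L^2/\varepsilon^2)$ | Theorem 1 |

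**Table 1:** Worst-case number of runs for an $\varepsilon$-accurate decomposition (Section 2), where $L\ge2$ and $\varepsilon<1/2000$. Rows 2 and 3 are our calculations for standard techniques.

## 2 Sources, Designs, and Estimators

Fix an instance. Let $R_1,\dots,R_L$ be independent sources of randomness, with $L\ge 2$, and let $c=f(R_1,\dots,R_L)\in[0,1]$ be the outcome. The main example is $c=1$ for a correct prediction and $c=0$ otherwise. Define
$$M_\ell:=\mathbb E[c\mid R_1,\dots,R_\ell],\qquad \Delta_\ell:=M_\ell-M_{\ell-1},\qquad V_\ell:=\mathbb E[\Delta_\ell^2].$$
The increments $\Delta_\ell$ are orthogonal, so $\sum_\ell V_\ell=\mathrm{Var}(c)\le 1/4$. For $L=2$, the components $V_1$ and $V_2$ are the PretVar and FineVar of Zhong et al.

A *design* is a rooted tree whose leaves all have depth $L$. Each node at depth $\ell\ge1$ carries an independent copy of $R_\ell$. Each leaf is a *run*, and we observe only its outcome. To *fork* a run from a node is to attach a fresh path from that node to depth $L$. Forking from a leaf just returns that leaf's outcome. The cost is the number of runs $B$.

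A design is *fixed* if it is chosen in advance. It is *adaptive* if each fork may depend on earlier outcomes and on auxiliary randomness. An estimator on a fixed design is *quadratic* if each $\hat V_\ell$ is a polynomial of degree at most two in the outcomes. The estimator of Zhong et al. is a linear combination of sample variances, so it is quadratic.

**Metrics.** We use
$$\mathrm{Err}:=\mathbb E\sum_{\ell}|\hat V_\ell-V_\ell|,\qquad \mathrm{MSE}:=\mathbb E\sum_\ell(\hat V_\ell-V_\ell)^2 .$$
The average component is at most $1/(4L)$, so a useful estimate needs errors that are small compared with $1/L$. We call a method *$\varepsilon$-accurate* if $\mathrm{MSE}\le\varepsilon^2/L$ for every $f$ and all source distributions. By Cauchy–Schwarz, this implies $\mathrm{Err}\le\varepsilon$.

**Notation.** We write $x,y,z$ for nodes and $u$ for leaves. A node is *inner* if it is neither the root nor a leaf. The subtree of a node includes the node itself. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

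## 3 Estimating One Component at a Time

The simplest approach treats each $\ell$ separately. Draw a fresh prefix $R_1,\dots,R_\ell$, fork $k$ runs from depth $\ell$ and $k$ runs from depth $\ell-1$, and let $X$ be the first mean minus the second. Repeat on the same prefix to obtain $Y$. We call $(X,Y)$ a *probe of size $k$*. It costs at most $4k$ runs.

Given the prefix, $X$ and $Y$ are independent, with mean $\Delta_\ell$ and variance at most $1/(2k)$. Hence $XY$ is unbiased for $V_\ell$, and
$$\mathbb E[(XY)^2]\le 2\,\mathbb E[\Delta_\ell^4]+\frac1{2k^2}. \tag{1}$$
Since $\mathbb E[\Delta_\ell^4]\le V_\ell$, averaging $n$ probes per source gives $\mathrm{MSE}\le(1+L/k^2)/(2n)$ with at most $4kLn$ runs. The choices $k=1$ and $k=\lceil\sqrt L\rceil$ give rows 2 and 3 of Table 1.

Equation 1 shows two competing needs. Small, frequent increments call for a large $k$. Large, rare increments call for many independent prefixes.

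## 4 Quantifying the Necessary Runs

Could a more elaborate tree share its runs among all $L$ components and save another factor of $L$? We show that it cannot.

Take a design with $B$ leaves. Give each non-root node $x$ a resistance $\rho_x>0$, with $\rho_u=1$ at the leaves. Set $\bar G_u:=1$ at the leaves, and define recursively
$$G_x:=\sum_{y\text{ child of }x}\bar G_y,\qquad \bar G_x:=\frac{G_x}{1+\rho_xG_x}.$$
Thus $G_x$ is the conductance between $x$ and the leaves below it, and $\bar G_x$ also includes the edge above $x$. Summing the first equation over all non-leaves gives a conservation law:
$$G_{\mathrm{root}}+\sum_{x\text{ inner}}(G_x-\bar G_x)=B,\qquad\text{where}\quad G_x-\bar G_x=\frac{\rho_xG_x^2}{1+\rho_xG_x}. \tag{2}$$
Conductance is a familiar way to bound what the leaves of a tree reveal about its root (Evans et al., 2000). We use the *loss* of conductance along an edge to bound what they reveal about the variance of that edge.

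**Theorem 1.** *For every adaptive design with at most $B$ runs and every estimator, there is a training procedure with outcomes in $\{0,1\}$ such that*
$$\mathrm{Err}\ \ge\ \frac1{2000}\min\Big\{1,\frac L{\sqrt B}\Big\}.$$
*Hence, for $\varepsilon<1/2000$, every $\varepsilon$-accurate method needs $\Omega(L^2/\varepsilon^2)$ runs.*

**Proof Sketch.** Let $c$ record the sign of a Gaussian random walk whose first $L-1$ steps have variance of order $1/L$. Use the step variances as resistances. The data explain a fraction $r_x$ of the variance of the step at node $x$, and Equation 2 gives $\sum_x r_x^2=O(B/L)$. Multiplying one step variance by $1+\eta$ costs KL divergence $O(\eta^2\,\mathbb E[r_x^2])$ per node at that depth, even under adaptive forking. A typical depth therefore contributes only $O(\eta^2B/L^2)$. The full proof is in Appendix A. $\square$

**Tightness for light tails.** Suppose that $\mathbb E[\Delta_\ell^4]=O(L^{-2})$ for all $\ell<L$, as holds for the procedures in the proof. By Equation 1, it then suffices to use $O(1/\varepsilon^2)$ probes of size $L$ for each $\ell<L$, and $O(L/\varepsilon^2)$ probes of size 1 for $\ell=L$. On this class the cost is $\Theta(L^2/\varepsilon^2)$, with no logarithm.

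## 5 Understanding Quadratic Estimators

Without light tails, quadratic estimators cannot reach the bound of Theorem 1. They can still improve on Section 3 by borrowing runs from neighboring depths.

**Theorem 2.**

*(a) For $0<\varepsilon\le1$, there is an unbiased, $\varepsilon$-accurate quadratic estimator on a fixed design with $O(L^{7/3}/\varepsilon^2)$ runs.*

*(b) For every fixed design with $B$ runs and every quadratic estimator, biased or not, there is a training procedure with outcomes in $\{0,1\}$ such that*
$$\mathrm{MSE}\ \ge\ 2^{-17}\min\Big\{\frac1L,\frac{L^{4/3}}B\Big\}.$$

**Proof Sketch.** For (a), we fork $L^{1/3}$ runs from every depth of one path. We multiply the observed change at step $\ell$ by an average change over a window of about $L^{1/3}$ steps.

For (b), each source has a chance of order $1/L$ of settling the outcome by a fair coin. The information that a quadratic estimator draws from a node is then limited in two ways: by the conductances that meet at the node, and by a cap of order $L$ that comes from the rarity of these events. Nodes with conductance at most $H$ contribute $O(BH)$ in total. By Equation 2, there are only $O(BL/H^2)$ other nodes. The sum $BH+BL^2/H^2$ is of smallest order at $H=L^{2/3}$. The full proof is in Appendix B. $\square$

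## 6 Going Beyond Quadratic Estimators

A probe with small $k$ can recognize a large increment, but a quadratic estimator also picks up its noise whenever the increment is small. We remove this noise by thresholding, and we let larger probes recover exactly what the threshold discarded. The telescoping construction follows antithetic multilevel Monte Carlo (Giles, 2008; Bujok et al., 2015), with a threshold that changes from level to level.

Let $J:=\lceil\log_2L\rceil$. For $0\le j\le J$, set
$$\tau_j^2:=32J\,2^{-j},\qquad \psi_j(t):=\max\{t^2-\tau_j^2,0\}.$$
From a probe $(X,Y)$ of size $2^j$, compute
$$T_j:=\psi_{j+1}\Big(\frac{X+Y}2\Big)-\frac{\psi_j(X)+\psi_j(Y)}2\quad(j<J),\qquad T_J:=XY-\frac{\psi_J(X)+\psi_J(Y)}2 .$$
Fix an integer $n\ge1$. Average $T_j$ over $n2^{J-j}$ independent probes for each $j<J$, and average $T_J$ over $nJ$ independent probes. Let $\hat V_\ell$ be the sum of these $J+1$ averages.

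**Theorem 3.** *This fixed design has at most $16nJL^2$ runs. For every training procedure with outcomes in $[0,1]$, each $\hat V_\ell$ is unbiased and*
$$\mathrm{Var}(\hat V_\ell)=O\Big(\frac{J}{nL}\Big)\Big(V_\ell+\frac1L\Big).$$
*Hence, for $0<\varepsilon\le1$, it is $\varepsilon$-accurate with $O(L^2\log^2L/\varepsilon^2)$ runs.*

**Proof Sketch.** The expectations telescope to $V_\ell$. For $j<J$, the term $T_j$ is almost always zero when $|\Delta_\ell|\ll\tau_j$. When $|\Delta_\ell|\gg\tau_j$, the squares cancel and leave a term of order $\tau_j^2$. The variance due to an increment is therefore a geometric sum, dominated by the scale that matches its size. The full proof is in Appendix C. $\square$

## 7 Discussion and Future Directions

**Cost of Training.** Forked runs share computation, so one might count training segments, that is, non-root nodes. Apply Theorem 1 to the first $\lceil L/2\rceil$ sources and let the others have no effect. Every informative run then needs at least $\lfloor L/2\rfloor$ new segments, while no run ever needs more than $L$. The optimal segment count is thus $L^3/\varepsilon^2$ up to the same $\log^2L$ factor. Reusing a seed after different prefixes, as crossed designs do, does not avoid either lower bound (Appendix D).

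**Many Instances.** Our designs are fixed, so one set of runs serves all instances. By Jensen's inequality, the upper bounds also hold for components averaged over instances. The lower bounds concern a single instance, and therefore also averages over arbitrarily dependent instances. Averages over independent instances can be cheaper to estimate.

**What Remains Open.** We do not know whether any part of the factor $\log^2L$ is necessary. Theorem 2(b) does not cover likelihood methods or estimates clipped at zero, which are not quadratic, although Theorem 1 does. We have not optimized constants, and our results do not call into question the two-source experiments of Zhong et al.

## A Proof of Theorem 1

**Formal Setup.** Let $\eta:=\min\{1,L/\sqrt{12B}\}$. For $\theta\in\{0,1\}^{L-1}$, set
$$v_\ell:=\frac{1+\eta\theta_\ell}{4L}\quad(\ell<L),\qquad v_L:=1 .$$
Let $R_\ell\sim N(0,v_\ell)$ and $c=\mathbf 1[R_1+\dots+R_L>0]$. Write $\theta^\ell$ for $\theta$ with coordinate $\ell$ flipped.

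We bound the average of Err over $\theta$, so we may assume that the method is deterministic and uses exactly $B$ runs. We place the sources in advance on a complete $Q$-ary tree with $Q\ge B$. The method then queries distinct leaves adaptively. Let $P_\theta$ be the law of its observations.

**Proof.** Lemmas 1 and 2 below show that, for every $\theta$,
$$|V_\ell(\theta)-V_\ell(\theta^\ell)|\ge\frac{\eta}{64L},\qquad \sum_{\ell<L}\mathrm{KL}(P_\theta\|P_{\theta^\ell})\le\frac{3\eta^2B}L .$$
By the Pinsker and Jensen inequalities and $L-1\ge L/2$, the average of $\mathrm{TV}(P_\theta,P_{\theta^\ell})$ over $\ell<L$ is at most $\eta\sqrt{3B}/L\le1/2$.

We finish with Assouad's argument (Yu, 1997). The triangle inequality gives
$$\mathbb E_\theta|\hat V_\ell-V_\ell(\theta)|+\mathbb E_{\theta^\ell}|\hat V_\ell-V_\ell(\theta^\ell)|\ \ge\ \frac\eta{64L}\big(1-\mathrm{TV}(P_\theta,P_{\theta^\ell})\big).$$
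Sum over $\ell<L$ and average over $\theta$. The average of Err is at least $(L-1)\eta/(256L)\ge\eta/512$. Since $512\sqrt{12}<2000$, the theorem follows. $\square$

**Lemma 1.** *For $\ell<L$, we have $|V_\ell(\theta)-V_\ell(\theta^\ell)|\ge\eta/(64L)$ and $\mathbb E[\Delta_\ell^4]\le3/L^2$.*

*Proof.* Let $S:=\sum_tv_t\le3/2$ and $a:=\sum_{t>\ell}v_t\ge1$. The quantity $\mathbb E[M_\ell^2]$ is the probability that two runs sharing exactly the first $\ell$ sources both have outcome 1. By the Gaussian orthant formula, it equals $\frac14+\frac1{2\pi}\arcsin(1-a/S)$. Subtracting the same formula at depth $\ell-1$ gives
$$2\pi V_\ell=\int_a^{a+v_\ell}\frac{dw}{\sqrt{w(2S-w)}} .$$
Differentiate in $v_\ell$, noting that $\partial S/\partial v_\ell=1$. The boundary term is at least $1/S$. The derivative of the integrand is $-w^{-1/2}(2S-w)^{-3/2}\ge-1$, because $1\le w\le S$. Therefore
$$\frac{\partial V_\ell}{\partial v_\ell}\ge\frac1{2\pi}\Big(\frac1S-v_\ell\Big)\ge\frac1{2\pi}\Big(\frac23-\frac14\Big)\ge\frac1{16}.$$
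Flipping $\theta_\ell$ moves $v_\ell$ by $\eta/(4L)$, which proves the first claim.

For the second, $M_\ell=\Phi((R_1+\dots+R_\ell)/\sqrt a)$ is 1-Lipschitz in $R_\ell$, where $\Phi$ is the normal distribution function. With an independent copy $R_\ell'$, Jensen's inequality gives $\mathbb E[\Delta_\ell^4]\le\mathbb E[(R_\ell-R_\ell')^4]=12v_\ell^2\le3/L^2$. $\square$

**Lemma 2.** *For every $\theta$, $\sum_{\ell<L}\mathrm{KL}(P_\theta\|P_{\theta^\ell})\le3\eta^2B/L$.*

*Proof.* All expectations are under $\theta$. On the random tree spanned by the queried leaves, give each node at depth $\ell$ resistance $v_\ell$. Set $G_x=0$ at unvisited nodes. For inner nodes, define $r_x:=\rho_xG_x/(1+\rho_xG_x)$. Then $r_x^2\le\rho_x(G_x-\bar G_x)$ and $\rho_x\le1/(2L)$. By Equation 2, every realization satisfies
$$\sum_{x\text{ inner}}r_x^2\le\frac B{2L}. \tag{3}$$

Fix $\ell<L$ and write $v=v_\ell$. Under $\theta^\ell$ this variance becomes $(1+\gamma)v$, where $|\gamma|\le\eta$ and $\gamma\ge-1/2$. Enlarge the data by revealing all sources at depths less than $\ell$, and the real-valued sum at each queried leaf. The method's queries are unchanged, and the KL divergence can only increase. The revealed sources have the same law under $\theta$ and $\theta^\ell$, so we condition on them.

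*The likelihood.* Each query is a function of earlier answers. By the chain rule, the density of the answers is therefore the ordinary Gaussian density for the leaves that were queried. This remains true conditionally on the sources at depth $\ell$.

The density factors over the nodes $x$ at depth $\ell$. After we subtract the revealed sources, the answers below $x$ form a vector $A_x$, whose factor is the $N(R_x\mathbf 1,K_x)$ density. Here $R_x$ is the source at $x$, and $K_x$ is the covariance due to the sources strictly below $x$.

We claim that $\mathbf 1^\top K_x^{-1}\mathbf 1=G_x$. The matrix $K_x$ is block diagonal over the children $y$ of $x$. The block is $1$ if $y$ is a leaf and $K_y+\rho_y\mathbf 1\mathbf 1^\top$ otherwise. By induction and the Sherman–Morrison formula, it contributes $\bar G_y$, which proves the claim.

With $Z_x:=\mathbf 1^\top K_x^{-1}A_x$, and $Z_x=0$ at unvisited nodes, the likelihood of $R_x$ is thus proportional to $\exp(Z_xR_x-G_xR_x^2/2)$. This has two consequences.

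First, the posterior of $R_x/\sqrt v$ is $N(m_x,1-r_x)$, where $m_x:=\sqrt v\,Z_x/(1+vG_x)$.

Second, integrating out $R_x$ leaves the factor $(1+vG_x)^{-1/2}\exp\{vZ_x^2/(2+2vG_x)\}$, and no other factor depends on $v$. The log-likelihood ratio of $\theta$ to $\theta^\ell$ is therefore
$$\frac12\sum_x\Big[\log(1+\gamma r_x)-\frac{\gamma m_x^2}{1+\gamma r_x}\Big]\ \le\ \sum_x\Big[\frac\gamma2(r_x-m_x^2)+\gamma^2r_xm_x^2\Big], \tag{4}$$
where we used $\log(1+t)\le t$ and $1+\gamma r_x\ge1/2$.

*Handling adaptivity.* The variables $m_x$ and $r_x$ may be dependent. However, $R_x/\sqrt v$ is standard normal, so its posterior second and fourth moments average to 1 and 3:
$$\mathbb E[m_x^2+1-r_x]=1,\qquad \mathbb E[m_x^4+6m_x^2(1-r_x)+3(1-r_x)^2]=3 .$$
These identities give $\mathbb E[m_x^2]=\mathbb E[r_x]$ and $\mathbb E[m_x^4]+3\mathbb E[r_x^2]=6\mathbb E[r_xm_x^2]$. By Cauchy–Schwarz,
$$\mathbb E[r_xm_x^2]^2\le\mathbb E[r_x^2]\,\mathbb E[m_x^4]\le6\,\mathbb E[r_x^2]\,\mathbb E[r_xm_x^2].$$
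Hence $\mathbb E[r_xm_x^2]\le6\mathbb E[r_x^2]$. Taking expectations in Equation 4 gives
$$\mathrm{KL}(P_\theta\|P_{\theta^\ell})\le6\eta^2\sum_{x\text{ at depth }\ell}\mathbb E[r_x^2].$$
Sum over $\ell$ and apply Equation 3. $\square$

## B Proof of Theorem 2

### B.1 The Upper Bound

Let $k:=\lceil L^{1/3}\rceil$ and draw one full path $R_1,\dots,R_L$. For each integer $t\in[-k,L+k]$, fork $k$ runs from depth $\min\{\max\{t,0\},L\}$ of this path, and let $Y_t$ be their mean. This takes $O(L^{4/3})$ runs. Define
$$D_\ell:=(Y_\ell-Y_{\ell-1})\cdot\frac1k\sum_{r=1}^k(Y_{\ell+r}-Y_{\ell-1-r}).$$
This is one summand of a flat-top realized kernel (Barndorff-Nielsen et al., 2008).

Given the path, the two factors are independent. The first has mean $\Delta_\ell$ and variance at most $1/(2k)$. The second has variance at most $1/(2k^2)$ and mean $W_\ell=\sum_{t=1}^Lw_{t-\ell}\Delta_t$, where $w_0=1$, all $w_s\in[0,1]$, and $w_s=0$ for $|s|>k$. Also $|W_\ell|\le1$.

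Orthogonality of the increments gives $\mathbb E[D_\ell]=V_\ell$ and $\sum_\ell\mathbb E[W_\ell^2]\le(2k+1)/4$. Therefore
$$\sum_\ell\mathbb E[D_\ell^2]\le\sum_\ell\mathbb E\Big[\Big(\Delta_\ell^2+\frac1{2k}\Big)\Big(W_\ell^2+\frac1{2k^2}\Big)\Big]\le\frac38+\frac{2k+1}{8k}+\frac L{4k^3}\le1 .$$
Averaging $\lceil L/\varepsilon^2\rceil$ independent copies proves (a). $\square$

### B.2 The Lower Bound

**Formal Setup.** Each source consists of a bit $b_\ell\sim\mathrm{Bernoulli}(p_\ell)$ and an independent uniform sign $\sigma_\ell$, with $p_L=1$. The signed outcome $\chi:=2c-1$ equals $\sigma_\ell$ for the first $\ell$ with $b_\ell=1$. Let $F_\ell:=1-\prod_{t\le\ell}(1-p_t)$. Then $V_\ell=(F_\ell-F_{\ell-1})/4$.

For $\theta\in\{0,1\}^{L-1}$, choose the $p_\ell$ so that
$$F_\ell=\frac{2\ell+\theta_\ell}{4L}\qquad(1\le\ell<L).$$
For these $\ell$ we have $F_\ell\le1/2$ and $p_\ell\ge1/(4L)$.

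Since $\chi_u^2=1$, every quadratic statistic has the form
$$T=\alpha+\sum_u\beta_u\chi_u+\chi^\top A\chi,$$
where $A$ is symmetric with zero diagonal. For a non-leaf $x$, let $s_x$ be the sum of $A_{uu'}$ over ordered pairs of leaves whose lowest common ancestor is $x$. Let $S_\ell$ be the sum of $s_x$ over the nodes at depth $\ell$. Two leaves whose lowest common ancestor has depth $\ell$ satisfy $\mathbb E[\chi_u\chi_{u'}]=F_\ell$, so
$$\mathbb E_\theta[T]=\alpha+\sum_{\ell=1}^{L-1}F_\ell S_\ell .$$

**Proof.** Lemma 3 below gives numbers $I_\ell$ with $\sum_{\ell<L}I_\ell\le14BL^{2/3}$ and $S_\ell^2\le8I_\ell\mathrm{Var}_\theta(T)$. Take $T=\hat V_\ell$ with $\ell<L$. Changing $\theta_\ell$ from 0 to 1 adds $1/(16L)$ to $V_\ell$ and $S_\ell/(4L)$ to $\mathbb E_\theta[T]$. There are two cases.

- If $S_\ell\le1/8$, the bias changes by at least $1/(32L)$. The squared bias, averaged over $\theta$, is then at least $1/(64L)^2$.
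- If $S_\ell>1/8$, then $\mathrm{Var}_\theta(T)\ge1/(512I_\ell)$ for every $\theta$.

By Markov's inequality, at least $(L-1)/2\ge L/4$ indices satisfy $I_\ell\le28BL^{2/3}/(L-1)\le56BL^{-1/3}$. Summing over them, the average of MSE over $\theta$ is at least
$$\frac L4\min\Big\{\frac1{4096L^2},\ \frac{L^{1/3}}{512\cdot56\,B}\Big\}\ge2^{-17}\min\Big\{\frac1L,\frac{L^{4/3}}B\Big\}.\qquad\square$$

**Lemma 3.** *There are numbers $I_1,\dots,I_{L-1}\ge0$, depending only on the design, such that $\sum_\ell I_\ell\le14BL^{2/3}$ and $S_\ell^2\le8I_\ell\mathrm{Var}_\theta(T)$ for all $\ell$, all $\theta$, and all quadratic $T$.*

*Proof.* Give every inner node resistance $1/(4L)$. Write $b_x,\sigma_x,p_x$ for the bit, sign and probability at node $x$, so that $p_x\ge\rho_x$. Let $\mathbf 1_x$ be the indicator vector of the leaves in the subtree of $x$, and let $a_{xy}:=\mathbf 1_x^\top A\mathbf 1_y$.

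*Step 1: a lower bound on the variance.* Let $U_x$ indicate that no strict ancestor of $x$ has bit 1, and let $N_x:=U_xb_x$. Then $\chi=\sum_xN_x\sigma_x\mathbf 1_x$, summed over non-root nodes. Hence
$$\chi^\top A\chi=\underbrace{\sum_xN_xa_{xx}}_{T'}+\underbrace{\sum_{z,z'}N_zN_{z'}\sigma_z\sigma_{z'}a_{zz'}}_{T''},$$
where the second sum is over ordered pairs of nodes with disjoint subtrees. The terms $T'$, $T''$ and the linear part of $T$ have degrees 0, 2 and 1 in the independent signs, so they are uncorrelated. Thus $\mathrm{Var}(T)\ge\mathrm{Var}(T')+\mathrm{Var}(T'')$.

For a pair in $T''$, the bound $F_{L-1}\le1/2$ gives $\mathbb E[N_zN_{z'}]\ge p_zp_{z'}/4$. Let $\mathcal E_x$ be the sum of $\rho_z\rho_{z'}a_{zz'}^2$ over those ordered pairs whose lowest common ancestor is $x$. Then
$$\mathrm{Var}(T'')=2\sum_{z,z'}\mathbb E[N_zN_{z'}]\,a_{zz'}^2\ge\frac12\sum_x\mathcal E_x .$$

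For an inner node $x$, let $q_x$ be the expected contribution of its strict descendants to $T'$, given $U_x=1$ and $b_x=0$. Let $g_x:=a_{xx}-q_x$. At leaves $a_{uu}=0$, and we set $q_u=g_u=0$. Reveal the bits in order of depth. Revealing $b_x$ changes the conditional mean of $T'$ by $U_x(b_x-p_x)g_x$. At depth $\ell<L$, this martingale increment has variance $(1-F_\ell)p_\ell g_x^2\ge g_x^2/(8L)$. Combining the two bounds,
$$\sum_x\mathcal E_x+\frac1L\sum_{x\text{ inner}}g_x^2\le8\,\mathrm{Var}(T). \tag{5}$$

*Step 2: two ways to control $s_x$.* Let $x$ be inner, and let $y,y'$ range over its children. We have $a_{xx}=s_x+\sum_ya_{yy}$ and $q_x=\sum_y(p_ya_{yy}+(1-p_y)q_y)$. Subtracting gives
$$g_x=s_x+\sum_y(1-p_y)g_y . \tag{6}$$

Next, for every non-root node $y$ there are weights $w_z$ on its subtree such that
$$\mathbf 1_y=\sum_zw_z\mathbf 1_z,\qquad\sum_zw_z^2/\rho_z=\bar G_y .$$
For a leaf, take $w_y=1$. Otherwise take $w_y=\rho_y\bar G_y$, and multiply the weights built for the children by $1-w_y=\bar G_y/G_y$. The second sum is then $\rho_y\bar G_y^2+\bar G_y^2/G_y=\bar G_y$.

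Substitute these expansions into $s_x=\sum_{y\ne y'}\mathbf 1_y^\top A\mathbf 1_{y'}$. Cauchy–Schwarz gives
$$s_x^2\le\kappa_x\mathcal E_x,\qquad\text{where}\quad\kappa_x:=\sum_{y\ne y'}\bar G_y\bar G_{y'}=G_x^2-\sum_y\bar G_y^2 . \tag{7}$$

*Step 3: heavy and light nodes.* Let $H:=L^{2/3}$. Call an inner node *heavy* if $G_x>H$, and *light* otherwise. A heavy node has $G_x-\bar G_x\ge H^2/(4L+H)\ge L^{1/3}/5$. By Equation 2, there are at most $5BL^{-1/3}$ heavy nodes.

The function $\varphi(t):=t\min\{t,H\}$ is superadditive and $2H$-Lipschitz on $[0,\infty)$. So $\varphi(G_x)-\sum_y\varphi(\bar G_y)$ is nonnegative at every non-leaf $x$, and it equals $\kappa_x$ when $x$ is light. Summing over all non-leaves and using Equation 2 again,
$$\sum_{x\text{ light}}\kappa_x\le\varphi(G_{\mathrm{root}})+\sum_{x\text{ inner}}\big(\varphi(G_x)-\varphi(\bar G_x)\big)\le2HB .$$

*Step 4: rewriting $S_\ell$.* We rewrite each term $s_x$ of $S_\ell$ as follows.

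- If $x$ is light, keep $s_x$.
- If $x$ is heavy, replace $s_x$ by $g_x-\sum_y(1-p_y)g_y$, using Equation 6. Keep $g_x$, and keep $g_y$ for each child $y$ whose subtree contains a heavy node.
- For every other child $y$ of a heavy $x$, apply Equation 6 repeatedly. This writes $g_y$ as a combination, with coefficients in $[0,1]$, of the $s_z$ at the light nodes of its subtree.

Now $S_\ell$ is a combination, with coefficients in $[-1,1]$, of the $s_z$ on a set $\mathcal A_\ell$ of light nodes and the $g_z$ on a set $\mathcal B_\ell$ of inner nodes. Both sets depend only on the design. Define
$$I_\ell:=\sum_{z\in\mathcal A_\ell}\kappa_z+L\,|\mathcal B_\ell| .$$
Equations 5 and 7 and Cauchy–Schwarz give $S_\ell^2\le8I_\ell\mathrm{Var}(T)$.

It remains to sum over $\ell$. A light node lies in $\mathcal A_\ell$ for at most two values of $\ell$: its own depth, and the depth of its nearest heavy ancestor. The sum $\sum_\ell|\mathcal B_\ell|$ counts the heavy nodes and the kept children. Map each kept child $y$ to a heavy node of least depth in its subtree. The nearest heavy strict ancestor of that node is the parent of $y$, so the image determines $y$. There are thus no more kept children than heavy nodes, and
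$$\sum_\ell I_\ell\le2\cdot2HB+L\cdot2\cdot5BL^{-1/3}=14BL^{2/3}.\qquad\square$$

## C Proof of Theorem 3

**Cost.** For each $\ell$, the probes with $j<J$ use at most $4nJ2^J$ runs in total, and so do the probes with $j=J$. Since $2^J\le2L$, there are at most $16nJL^2$ runs.

**Unbiasedness.** Fix $\ell$ and write $\Delta=\Delta_\ell$. Let $\mu_j:=\mathbb E[\psi_j(X)]$ for a probe of size $2^j$. In such a probe, $(X+Y)/2$ has the law that $X$ has in a probe of size $2^{j+1}$. Hence $\mathbb E[T_j]=\mu_{j+1}-\mu_j$ for $j<J$, and $\mathbb E[T_J]=V_\ell-\mu_J$. Also $\mu_0=0$, because $|X|\le1<\tau_0$. The expectations therefore sum to $V_\ell$.

**Variance.** Since $\psi_j(t)=t^2-\min\{t^2,\tau_j^2\}$, expanding the squares gives
$$|T_j|\le\tfrac12(X-Y)^2+\tau_j^2\qquad(0\le j\le J).$$
Given the prefix, $X$ is a sum of $2^{j+1}$ independent variables, each lying in an interval of length $2^{-j}$. Hoeffding's inequality gives
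$$\mathbb P\big[\,|X-\Delta|>t\ \big|\ \text{prefix}\,\big]\le2\exp(-2^jt^2), \tag{8}$$
and the same holds for $Y$. It follows that $\mathbb E[(X-Y)^8\mid\text{prefix}]=O(2^{-4j})$, and so $\mathbb E[T_j^4\mid\text{prefix}]=O(\tau_j^8)$. In particular, $\mathbb E[T_J^2]=O(\tau_J^4)$.

For $j<J$, we have $T_j=0$ whenever $|X|,|Y|\le\tau_{j+1}$. If $|\Delta|\le\tau_{j+1}/2$, Equation 8 shows that this fails with conditional probability at most $4e^{-4J}$. The condition on $\Delta$ is equivalent to $8\Delta^2\le\tau_j^2$. By conditional Cauchy–Schwarz,
$$\mathbb E[T_j^2]=O(\tau_j^4)\big(\mathbb P[\tau_j^2<8\Delta^2]+e^{-2J}\big).$$
All probes are independent, and $2^j\tau_j^2=32J$. Therefore
$$\mathrm{Var}(\hat V_\ell)=O\Big(\frac J{n2^J}\Big)\sum_{j<J}\tau_j^2\big(\mathbb P[\tau_j^2<8\Delta^2]+e^{-2J}\big)+O\Big(\frac{J}{n4^J}\Big).$$
The numbers $\tau_j^2$ halve at each step, so
$$\sum_j\tau_j^2\,\mathbf 1[\tau_j^2<8\Delta^2]\le16\Delta^2,\qquad e^{-2J}\sum_j\tau_j^2\le64Je^{-2J}=O(2^{-J}).$$
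Since $2^J\ge L$, the stated variance bound follows. Summing over $\ell$ gives $\mathrm{MSE}=O(J/(nL))$, so $n=O(J/\varepsilon^2)$ suffices. $\square$

## D Visible and Reused Seeds

Suppose instead that each source is a visible seed, uniform on $\{1,\dots,Q\}$, and that a method may evaluate the unknown training procedure at any tuple of seeds. We show that Theorems 1 and 2(b) still hold, up to an additive error that vanishes as $Q\to\infty$.

Take either hard family and draw $\theta$ uniformly. Place independent copies of its sources on the complete $Q$-ary tree of depth $L$. Let $\tilde f(r_1,\dots,r_L)$ be the outcome at the leaf with address $(r_1,\dots,r_L)$. Evaluating $\tilde f$ is the same as querying a leaf, and a fixed list of tuples is a fixed design. Our averaged lower bounds therefore hold with the numbers $V_\ell(\theta)$ as the target.

It remains to compare this target with the components of $\tilde f$. Let $\tilde m_\ell$ be the average, over nodes $x$ at depth $\ell$, of the squared mean outcome in the subtree of $x$. The components of $\tilde f$ are $\tilde m_\ell-\tilde m_{\ell-1}$.

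For $\ell<L$, given the path to $x$, the mean outcome below $x$ averages $Q$ independent $[0,1]$-valued variables with mean $M_\ell$. Hence $\mathbb E[\tilde m_\ell]=\mathbb E[M_\ell^2]+O(1/Q)$, and the same holds with no error for $\ell=L$. Grouping nodes by their first seed shows that $\tilde m_\ell$ is an average of $Q$ independent $[0,1]$-valued variables when $\ell\ge1$, and the square of such an average when $\ell=0$. So $\mathrm{Var}(\tilde m_\ell)=O(1/Q)$ for each $\theta$.

The components of $\tilde f$ thus converge to $V_\ell(\theta)$ in mean square, and the triangle inequality transfers both lower bounds. $\square$
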